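# On the Redundancy of Continuous Representations of Many Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks often predict many rotations at once. One 3D rotation needs five coordinates to be represented continuously, but $N$ rotations together need at most $3N+2$. Topology alone therefore makes continuity almost free for large $N$. In this paper, we show that this saving is out of reach for maps of bounded regularity. Suppose that an encoder and a decoder are $K$-Lipschitz, and that at least one has a $K$-Lipschitz derivative. We prove that there is an $\varepsilon>0$, independent of $N$, such that either the code has at least $(3+\varepsilon)N$ coordinates, or the mean squared error per rotation is at least $\varepsilon$ on independent uniform rotations. The constant is not explicit. The result covers networks of any width with bounded depth and spectral norms, provided that one of the two networks has smooth activations. It extends to $SO(n)$, with $3$ replaced by the dimension of the group. We also treat exact continuous representations in which each rotation is decoded from $q$ linear features. For 3D rotations and $q\ge5$, the least number of extra coordinates has order $\lceil N/q\rceil$. For $q=5$, the least total dimension is exactly $5N$.

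## 1. Introduction

Rotations are a common output of networks in graphics and vision. Zhou et al. [16] observed that quaternions and Euler angles are discontinuous as regression targets. They showed that a continuous representation of $SO(3)$ needs five dimensions, and they proposed 5D and 6D representations. For inverse kinematics they applied these joint by joint, so a skeleton with $N$ joints uses $5N$ or $6N$ outputs.

However, their lower bound does not add up over joints. A classical construction lets all joints share the same two spare coordinates, which gives a smooth representation in dimension $3N+2$. This leaves a basic question. Does a network have to pay for continuity at every joint, or can it pay once for the whole skeleton?

We show that the cost grows linearly in $N$ when the regularity of the maps is bounded. Section 3 defines this condition: both maps have bounded Lipschitz constants, and so does the derivative of one of them. The maps may mix the joints in any way.

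Section 4.1 recalls the constructions that share coordinates. They reach any rate above three coordinates per joint, for large $N$, with regularity independent of $N$. Section 4.2 states our main theorem. It shows that at bounded regularity, a code of dimension $3N+o(N)$ has an error per joint that stays bounded away from zero on uniform inputs. Section 4.3 gives explicit bounds for exact decoders that read few features per joint. These bounds need only continuity.

Our contributions are:

1. a linear lower bound on redundancy at bounded regularity, which allows a small average error and holds for every nontrivial compact connected matrix group;
2. its consequences for networks of arbitrary width and for bi-Lipschitz embeddings with bounded second derivative;
3. the optimal redundancy for decoders that read $q$ features per joint, exactly for $SO(2)$ and up to a constant factor for $SO(3)$.

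## 2. Related Work

We first discuss rotations and autoencoders, and then related results in geometry and coding.

**Continuity for rotations.** The 5D representation of [16] is related to an embedding of Hopf [7]. Xiang and Li [15] proved that continuous networks with quaternion or Euler angle outputs make a $180^\circ$ error on some input. Rees [11] and Walker and Wood [13] embedded Lie groups in low codimension with trivial normal bundle. Such embeddings are what make sharing possible.

**Autoencoders.** Batson et al. [1] studied topological obstructions to autoencoding. Kvalheim and Sontag [9] showed that a latent space of the intrinsic dimension permits arbitrarily small average error when regularity is unrestricted. They also bounded the worst-case error from below. Our main theorem applies in latent dimensions where exact smooth autoencoders exist, so it cannot come from a non-embedding theorem.

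**Curvature and codimension.** The closest geometric work that we know is by Gromov [5]. He bounded the curvature of tori immersed in a ball in low codimension, using the fact that tori carry no metric of positive scalar curvature. That obstruction is absent for $SO(3)^N$. Our argument does not use scalar curvature.

**Compression.** Wu and Verdú [14] studied analog compression with linear encoders or Lipschitz decoders. For discrete data, Pătraşcu [10] shared redundancy among symbols, and Viola [12] proved lower bounds for decoders that read few bits. Section 4.3 asks the continuous version of Viola's question.

**Methods.** Our main proof combines three known ideas. The first is the principle that injectivity implies surjectivity when normalized dimensions agree, as in Gromov [4]. The second is the lifting of line segments in Hadamard's inverse function theorem [6]. The third is the quasi-invariance of product measures under displacements of bounded Euclidean length, as in Cameron and Martin [2] and Cruzeiro [3].

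## 3. Definition of Regular Representation

In this section, we fix notation, look at 2D rotations, and then define the maps that we study.

**Terminology.** Let $G$ be a closed connected subgroup of $SO(n)$ of dimension $m\ge1$. The main example is $G=SO(3)$, with $m=3$. The original space is $X=G^N$, of dimension $d=mN$. It lies in the Euclidean space $E=(\mathbb R^{n\times n})^N$.

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_F$ for Frobenius norms. The induced Riemannian distance on $X$ is denoted $\operatorname{dist}$. It is invariant under left and right multiplication, and Lipschitz constants on $X$ refer to it. "Uniform" refers to Haar probability measure.

We identify the Lie algebra of $X$ isometrically with $\mathbb R^d$. For a map $\varphi$ on $X$, its Jacobian is defined by
$$\nabla\varphi(x)v=\tfrac{d}{d\tau}\big|_{\tau=0}\,\varphi(xe^{\tau v}).$$

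An encoder is a map $g:X\to\mathbb R^D$. A decoder is a map $f=(f_1,\dots,f_N):\mathbb R^D\to E$. The *redundancy* is $D-d$. The *error per joint* is
$$\operatorname{Err}(f,g)=\frac1N\,\mathbb E\,|f(g(x))-x|^2,\qquad x\text{ uniform in }X.$$

**Motivating example: 2D rotations.** Storing a sine and a cosine for each of $N$ angles takes $2N$ coordinates. However, a point of an annulus determines an angle and also a radius. The radius can store one of the two coordinates of a second angle, which gives the usual torus in $\mathbb R^3$. Repeating this puts $N$ angles in $\mathbb R^{N+1}$. Each new circle must fit inside the room left by earlier ones, so the construction becomes badly conditioned. We ask whether a better construction could avoid this.

**Regular pair.** Let $K\ge1$. We call $(f,g)$ *$K$-regular* if $f$ and $g$ are $K$-Lipschitz and at least one of the following holds:

- **(a)** $g$ is $C^1$, and $\|\nabla g(x)-\nabla g(x')\|\le K\operatorname{dist}(x,x')$ for all $x,x'$;
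- **(b)** $f$ is $C^1$, and $\|Df(y)-Df(y')\|\le K|y-y'|$ for all $y,y'$.

**Connection with neural networks.** Let $f$ and $g$ be feedforward networks with at most $\ell$ layers and arbitrary widths and biases. Suppose that all weight matrices have spectral norm at most $B$, and that the coordinatewise activations are $B$-Lipschitz. Suppose also that in one of the two networks the activations have $B$-Lipschitz derivatives. This holds for tanh, softplus and GELU with a suitable $B$. The other network may use ReLU.

Then $(f,g)$ is $K$-regular, with $K$ depending only on $\ell$ and $B$. Indeed, the Jacobian of an activation layer is diagonal, so in the smooth network it is $B$-Lipschitz in operator norm at any width. The claim follows from the chain rule.

**Connection with topology.** If $f$ and $g$ are continuous and $\operatorname{Err}(f,g)=0$, then $f\circ g$ is the identity. Thus $g$ is an embedding, and gives a continuous representation in the sense of [16].

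## 4. Redundancy Analysis

We begin with constructions and then turn to lower bounds.

### 4.1. Representations That Share Coordinates

Both constructions below are classical. They start from a smooth embedding
$$G\times\mathbb R^r\hookrightarrow\mathbb R^{m+r}.\tag{1}$$

For $SO(2)$, polar coordinates give $r=1$.

For $SO(3)$, we can take $r=2$. The first two columns, scaled by $1/\sqrt2$, form the submanifold of $S^5$ cut out transversally by $|a_1|^2=|a_2|^2$ and $a_1\cdot a_2=0$. A thin tubular neighborhood is therefore $SO(3)\times\mathbb R^2$. Stereographic projection puts it in $\mathbb R^5$.

For general $G$, take any smooth embedding of codimension $r>m$. Its normal bundle is stably trivial because $G$ is parallelizable. It is then trivial because $r>m$.

**Case 1: All joints share.** Apply (1) to the last joint:
$$G^{N}\times\mathbb R^r\hookrightarrow (G^{N-1}\times\mathbb R^r)\times\mathbb R^m.$$
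By induction, $G^N$ embeds smoothly in $\mathbb R^{mN+r}$. For 3D rotations, the dimension is $3N+2$.

**Case 2: Joints share within blocks.** Divide the joints into $\lceil N/b\rceil$ blocks of size at most $b$, and use Case 1 in each block. Extend the inverse of each block embedding to a smooth map with compact support. This gives a pair with zero error and
$$D=mN+r\lceil N/b\rceil.\tag{2}$$
Both Jacobians are block diagonal. Hence the pair is $K$-regular, and satisfies both (a) and (b), for a $K$ that depends only on $G$ and $b$. Each joint is decoded from at most $mb+r$ coordinates.

### 4.2. Regular Representations Need Linear Redundancy

Case 2 has bounded regularity and redundancy proportional to $N$. Our main result shows that the first property forces the second.

**Theorem 1.** *For every $G$ and $K$ there is an $\varepsilon=\varepsilon(G,K)>0$ with the following property. For all $N$ and $D$, every $K$-regular pair satisfies*
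$$D\ge(m+\varepsilon)N\qquad\text{or}\qquad\operatorname{Err}(f,g)\ge\varepsilon.$$

In particular, the networks of Section 3 obey this alternative, with $\varepsilon$ depending only on $G$, $\ell$ and $B$. Increasing their width does not help.

The theorem also has a purely geometric form.

**Corollary.** *Let $g:G^N\to\mathbb R^D$ be $K$-Lipschitz and satisfy (a). Suppose that $|g(x)-g(x')|\ge|x-x'|/K$ for all $x,x'$. Then $D\ge(m+\varepsilon(G,K))N$.*

Indeed, Kirszbraun's theorem [8] extends $g^{-1}$ to a $K$-Lipschitz decoder on $\mathbb R^D$, and the error is zero.

**Idea of the proof.** Suppose that the redundancy per joint and the error both tend to zero. Then the Jacobian of $g$ is nearly square and nearly injective, so it is nearly surjective. At a typical input, we can therefore move the code a short way in almost any direction by moving the input.

We use this to follow the segment from $g(x)$ to the code of an input that differs from $x$ in one random joint. The difficulty is that the moving input could reach the rare points where the Jacobian or the decoder fails. To prevent this, we compute each step from a noisy copy of the current input. Given that copy, the step is a fixed translation of a product measure, and rare events remain rare.

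It follows that, for some $x$ and some joint, the whole cone of segments decodes to matrices close to $G$. This contracts $G$ to a point, which is impossible. Appendix A gives the proof.

### 4.3. Decoders That Read Few Features

Call a continuous encoder $g$ *$q$-local* if, for each $i$, there are a linear map $W_i:\mathbb R^D\to\mathbb R^q$ and a continuous map $\phi_i:W_ig(X)\to G$ such that
$$\phi_i(W_i\,g(x))=x_i\qquad\text{for all }x\in X.$$
The features of different joints may overlap arbitrarily. This includes any exact decoder with a separate head for each joint whose first layer has $q$ units.

**Theorem 2.** *For $q\ge2$, every $q$-local encoder satisfies*
$$D\ge mN+\Big\lceil\frac{mN}{q-1}\Big\rceil.$$
*For $G=SO(3)$ and $q=5$, it satisfies $D\ge5N$.*

For $SO(2)$, Equation (2) with $b=q-1$ attains the first bound.

For $SO(3)$ and $q\ge5$, take $b=\lfloor(q-2)/3\rfloor$. The least redundancy then lies between $\lceil3N/(q-1)\rceil$ and $2\lceil N/b\rceil$, so it has order $\lceil N/q\rceil$. For $q=5$, a separate 5D representation for each joint is optimal. Appendix B gives the proof.

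## 5. Conclusion

Topology permits many rotations to share a fixed number of extra coordinates. We showed that Lipschitz encoders and decoders, one of which has a Lipschitz derivative, cannot do so with constants independent of the number of rotations. This remains true when a sufficiently small average error is allowed on uniform inputs.

Two limits should be noted. Our proof gives no explicit value of $\varepsilon(G,K)$. It also does not cover pairs in which both maps are only Lipschitz, such as two ReLU networks. We do not know whether Theorem 1 holds for those pairs.

## Appendix A. Proof that Regular Representations Need Linear Redundancy

**Noise.** Let $k_t$ be the heat kernel of $G$. It is a smooth positive probability density with $k_t(a^{-1})=k_t(a)$. Let $\zeta_t\in X$ have independent entries with this density. Each new noise variable is independent of everything introduced before it.

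Put $P_t\varphi(x)=\mathbb E\,\varphi(\zeta_tx)$. This is the heat semigroup of $X$. It commutes with $\nabla$, because left and right multiplication commute. If $x$ is uniform, then $(x,\zeta_tx)$ is an exchangeable pair. Writing $\|\cdot\|_2$ for the $L^2$ norm, with Frobenius norms on matrices, the spectral theorem gives
$$\mathbb E|\varphi(x)-\varphi(\zeta_tx)|^2=2\big(\|\varphi\|_2^2-\|P_{t/2}\varphi\|_2^2\big),\qquad \|\nabla P_t\varphi\|_2^2\le\frac{\|\varphi\|_2^2}{t}.\tag{3}$$
The first quantity is nondecreasing in $t$. Also, $\mathbb E\operatorname{dist}(\zeta_t,1)^2=N\delta(t)$, where $\delta$ depends only on $G$ and $\delta(t)\to0$ as $t\to0$.

Let $\iota:X\to E$ be the inclusion, and let $\Lambda=\nabla\iota$. Then $\Lambda(x)v=xv$, so
$$\Lambda^T\Lambda=I_d,\qquad\|\Lambda(x)-\Lambda(x')\|\le\operatorname{dist}(x,x'),\qquad\|\Lambda(x)-\Lambda(x')\|_F^2\le m\operatorname{dist}(x,x')^2.$$

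**A sequence of counterexamples.** Suppose that Theorem 1 fails for some $G$ and $K$. Then there is a sequence of $K$-regular pairs, indexed by $s$, with
$$D-d\le o(N),\qquad\operatorname{Err}(f,g)\to0.$$
We usually omit $s$. All limits without another label refer to $s\to\infty$, and $o(N)$ means $N$ times a quantity tending to zero.

By passing to a subsequence, we may assume that (a) always holds or that (b) always holds. In case (a), we mollify $f$ at a sufficiently small scale. Thus $f$ is $C^1$ in both cases.

**Lemma 1.** *After passing to a subsequence and modifying $g$, we may also assume that $g$ is smooth and that $J=\nabla g$ satisfies*
$$\beta(t):=\limsup\frac1N\,\mathbb E\|J(x)-J(\zeta_tx)\|_F^2\longrightarrow0\qquad\text{as }t\to0.$$

*Proof.* The functions $A_s(t)=\|\nabla P_tg\|_2^2/N$ are nonincreasing and bounded by $mK^2$. Pass to a subsequence along which $A_s(1/j)$ converges for every positive integer $j$. The limits $A(1/j)$ increase to some $A_*$. By a diagonal choice, there are $t_s\to0$ with $A_s(t_s)\to A_*$.

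Replace $g$ by $P_{t_s}g$. This is an average of left translates of $g$, so the pair remains $K$-regular, in the same case. The encoder changes pointwise by at most $K\sqrt{N\delta(t_s)}$, so the error still tends to zero.

By (3), the expression inside the limit superior is now $2(A_s(t_s)-A_s(t_s+t/2))$. Hence $\beta(t)\le2(A_*-A(1/j))$ whenever $t\le1/j$. ∎

We next construct an approximate two-sided inverse of $J$. This is the only place where the bound on $D$ is used.

**Lemma 2.** *There are continuous $d\times D$ matrix fields $T$ on $X$, with $\|T\|\le K$, such that*
$$\mathbb E\|I_d-TJ\|_F^2=o(N),\qquad\mathbb E\|I_D-JT\|_F^2=o(N),\tag{4}$$
$$\limsup\frac1N\,\mathbb E\|T(x)-T(\zeta_tx)\|_F^2\le K^4\beta(t).\tag{5}$$
*In case (b), $T$ is $2K^2$-Lipschitz in operator norm.*

*Proof.* Choose positive numbers $\sigma=\sigma_s\to0$ with $\operatorname{Err}(f,g)/\sigma\to0$. Define
$$S=P_\sigma(Df\circ g),\qquad T=\Lambda^TS.$$
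Then $\|T\|\le K$. In case (b), $S$ is $K^2$-Lipschitz, which gives the last assertion.

With $x'=\zeta_\sigma x$, the chain rule gives
$$S(x)J(x)-\Lambda(x)=\nabla P_\sigma(f\circ g-\iota)(x)+\mathbb E\big[Df(g(x'))\,(J(x)-J(x'))\,\big|\,x\big]+\mathbb E\big[\Lambda(x')-\Lambda(x)\,\big|\,x\big].$$
Each of the three terms has mean square $o(N)$:

- The first has mean square at most $N\operatorname{Err}(f,g)/\sigma$, by (3).
- For the second, use Lemma 1, the fact that $\sigma\to0$, and the monotonicity in (3).
- The third has mean square at most $mN\delta(\sigma)$.

Multiplying by $\Lambda^T$ proves the first part of (4).

For the second part, fix $x$ and put $R=I_d-TJ$. Let $V$ be spanned by the right singular vectors of $R$ with singular value at most $1/2$. Its codimension is at most $4\|R\|_F^2$. For $v\in V$ we have $|TJv|\ge|v|/2$, and so $|Jv|\ge|v|/(2K)$.

Since $(I_D-JT)J=JR$, the restriction of $I_D-JT$ to $JV$ has Frobenius norm at most $2K^2\|R\|_F$. The orthogonal complement of $JV$ has dimension at most $D-d+4\|R\|_F^2$. Therefore
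$$\|I_D-JT\|_F^2\le4K^4\|R\|_F^2+(1+K^2)^2\big(D-d+4\|R\|_F^2\big).$$
Taking expectations completes the proof of (4).

Finally, let primes denote values at $\zeta_tx$. The identity
$$T-T'=T(I_D-J'T')+T(J'-J)T'-(I_d-TJ)T'$$
and (4) give (5). ∎

**The directions to be followed.** Let $\rho$ be the diameter of $G$. For $a\in G$, let $a^{(i)}\in X$ have $a$ in position $i$ and the identity elsewhere. We use the same notation for Lie algebra elements, with zeros elsewhere.

Choose $x\in X$, $i\in\{1,\dots,N\}$, $a\in G$ and $\lambda\in[0,1]$ uniformly and independently. Fix $t_0>0$, and put
$$x^0=\zeta_{t_0}x,\qquad\omega=(x^0,i,a,\lambda).$$
Define
$$u=\lambda\big(g(xa^{(i)})-g(x)\big),\qquad w=\lambda\big(P_{t_0}g(x^0a^{(i)})-P_{t_0}g(x^0)\big).$$
The vector $w$ depends only on $\omega$, and $|w|\le K\rho$. The next lemma shows that it is close to $u$ and is spread over many directions.

**Lemma 3.** *We have*
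$$\limsup\mathbb E|u-w|^2\le\rho^2\beta(t_0).\tag{6}$$
*There is also a constant $C_0=C_0(G,K,t_0)$ such that*
$$\mathbb E|Mw|^2\le\frac{C_0}{N}\,\mathbb E\|M\|_F^2\tag{7}$$
*for every random matrix $M$ with $D$ columns for which $(M,x^0)$ is independent of $(i,a,\lambda)$.*

*Proof.* Condition on $a$, and write $a=e^\xi$ with $|\xi|\le\rho$. Then
$$u-w=\lambda\int_0^1\Big(J\big(xe^{\tau\xi^{(i)}}\big)-P_{t_0}J\big(x^0e^{\tau\xi^{(i)}}\big)\Big)\xi^{(i)}\,d\tau.$$
The law of $(x,x^0)$ is invariant under simultaneous right multiplication. The vectors $\xi^{(1)},\dots,\xi^{(N)}$ are orthogonal. Hence
$$\mathbb E|u-w|^2\le\frac{\rho^2}{N}\,\mathbb E\|J(x)-P_{t_0}J(x^0)\|_F^2.$$
Since $P_{t_0}J(x^0)=\mathbb E[J(x)\mid x^0]$, replacing it by $J(x^0)$ can only increase the right side. This proves (6).

For (7), condition on $(M,x^0)$, and let $\nu$ be a row of $M$. Put $\varphi=\langle\nu,g\rangle$, and let $\nabla_i\varphi$ be the part of its gradient belonging to joint $i$. Then $\sum_i|\nabla_i\varphi|^2\le K^2|\nu|^2$.

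Changing one entry of a point changes the heat kernel of $X$ centered there by a factor of at most $\kappa=\max k_{t_0}/\min k_{t_0}$. Integrating along $x^0e^{\tau\xi^{(i)}}$ therefore gives
$$|\langle\nu,w\rangle|\le\rho\kappa\,\big(P_{t_0}|\nabla_i\varphi|\big)(x^0).$$
Square this inequality, apply Jensen's inequality, average over $i$, and sum over the rows. We obtain (7) with $C_0=\rho^2\kappa^2K^2$. ∎

**Admissible inputs.** Consider a sequence of random points $z\in X$, defined jointly with $(\omega,x)$. Call it *admissible* if there are $C,\alpha>0$, independent of $s$, such that
$$\mathbb E\,\varphi(\omega,z)\le C\big(\mathbb E\,\varphi(\omega,x)\big)^\alpha\tag{8}$$
for every measurable $\varphi$ with values in $[0,1]$. The point $x$ itself is admissible. Averaging over a fresh noise variable shows that (8) implies
$$\mathbb E\,\psi(\omega,z,\zeta_tz)\le C\big(\mathbb E\,\psi(\omega,x,\zeta_tx)\big)^\alpha\tag{9}$$
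for every $t>0$ and every measurable $\psi$ with values in $[0,1]$.

**Lemma 4.** *Let $z$ be admissible, fix $t>0$, and put $v=T(\zeta_tz)w$. Then $ze^{\tau v}$ is admissible for every $\tau\in[0,1]$, with constants independent of $\tau$.*

*Proof.* Apply (9) to $\psi(\omega,z,z')=\varphi(\omega,ze^{\tau T(z')w})$. This reduces the claim to the case $z=x$.

Condition on $\omega$ and on $x'=\zeta_tx$. Now $v$ is fixed, and $|v|\le K^2\rho$. The entries of $x$ are conditionally independent, with densities
$$\pi_j(y)\propto k_{t_0}(x_j^0y^{-1})\,k_t(x_j'y^{-1}).$$
Each $\log\pi_j$ is $L$-Lipschitz, for a constant $L=L(G,t_0,t)$.

The law of $x_je^{\tau v_j}$ has density $\theta_j(y)=\pi_j(ye^{-\tau v_j})/\pi_j(y)$ relative to the law of $x_j$. This ratio has mean one and lies in $[e^{-c},e^c]$, where $c=L|v_j|$. From $(\theta_j-e^{-c})(e^c-\theta_j)\ge0$ we get
$$\int\theta_j^2\,\pi_j\le2\cosh c-1\le e^{c^2}.$$
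Thus $\prod_j\theta_j$ has second moment at most $e^{L^2|v|^2}$. The Cauchy–Schwarz inequality and $\varphi^2\le\varphi$ now give
$$\mathbb E\,\varphi(\omega,xe^{\tau v})\le e^{L^2K^4\rho^2/2}\big(\mathbb E\,\varphi(\omega,x)\big)^{1/2}.$$
This constant does not depend on $s$ or $\tau$. ∎

We can now follow the vector $w$ in the code space by moving the input.

**Lemma 5.** *For every $\eta>0$ there is an admissible $z$ with*
$$\limsup\mathbb E|g(z)-g(x)-w|\le\eta.$$

*Proof.* Let $h$ be the reciprocal of a positive integer. We will show that for every admissible $z$ there is an admissible $z^+$ with
$$\limsup\mathbb E|g(z^+)-g(z)-hw|\le C_1h^2,\tag{10}$$
where $C_1$ depends only on $G$ and $K$. Starting from $x$ and repeating this $1/h$ times gives total error at most $C_1h$. Taking $h$ small then proves the lemma.

Define
$$e(z)=|(I_D-J(z)T(z))w|,\qquad e_t(z)=|(T(\zeta_tz)-T(z))w|.$$
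Both are bounded by constants depending only on $G$ and $K$.

By (4) and (7), $\mathbb E\,e(x)\to0$. By (8), it follows that $\mathbb E\,e(z)\to0$ for every admissible $z$.

By (5) and (7), $\limsup\mathbb E\,e_t(x)^2\le C_0K^4\beta(t)$. The constants in (9) do not depend on $t$. So, for the given $z$, we can fix $t>0$ small enough that
$$\limsup\mathbb E\,e_t(z)\le h.$$

Using this same noise variable, put $v=T(\zeta_tz)w$, $z_\tau=ze^{\tau v}$ and $z^+=z_h$. By Lemma 4, the points $z_\tau$ are admissible, and $\mathbb E\,e(z_\tau)\to0$ uniformly in $\tau$. We have
$$g(z^+)-g(z)-hw=\int_0^h\big(J(z_\tau)v-w\big)\,d\tau,$$
and $\operatorname{dist}(z_\tau,z)\le h|v|$ throughout the integral.

In case (a), compare $J(z_\tau)$ with $J(z)$. This gives
$$|J(z_\tau)v-w|\le Kh|v|^2+K\,e_t(z)+e(z).$$
In case (b), compare $T(z)$ with $T(z_\tau)$ instead. This gives
$$|J(z_\tau)v-w|\le K\,e_t(z)+2K^3h|v||w|+e(z_\tau).$$
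Since $|w|\le K\rho$ and $|v|\le K^2\rho$, either inequality proves (10). ∎

**Proof of Theorem 1.** For $y\in\mathbb R^D$, define
$$\Delta_i(y)=\min\Big(1,\ \min_{b\in G}|f_i(y)-b|\Big).$$
This function is $K$-Lipschitz. We have $\mathbb E\,\Delta_i(g(x))\le\sqrt{\operatorname{Err}(f,g)}\to0$. The index $i$ is part of $\omega$, so (8) gives $\mathbb E\,\Delta_i(g(z))\to0$ for every admissible $z$.

Lemma 5 now implies $\mathbb E\,\Delta_i(g(x)+w)\to0$. By (6),
$$\limsup\mathbb E\,\Delta_i(g(x)+u)\le K\rho\sqrt{\beta(t_0)}.$$
The left side does not depend on $t_0$. Letting $t_0\to0$ shows that it is zero.

For fixed $x$ and $i$, define on $G\times[0,1]$
$$H(a,\lambda)=f_i\big((1-\lambda)g(x)+\lambda g(xa^{(i)})\big),\qquad \Phi(a,\lambda)=\Delta_i(g(x)+u)+|H(a,1)-x_ia|.$$
The second term of $\Phi$ has mean at most $\sqrt{\operatorname{Err}(f,g)}$, since $xa^{(i)}$ is uniform for each $(i,a)$. So $\mathbb E\,\Phi\to0$. We can therefore choose $x$ and $i$ for each $s$ so that the integral of $\Phi$ over $G\times[0,1]$ tends to zero.

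These functions $\Phi$ are nonnegative, and their Lipschitz constants depend only on $G$ and $K$. Since $G\times[0,1]$ is a fixed compact space, they tend to zero uniformly.

For large $s$, the image of $H$ thus lies in a tubular neighborhood of $G$. So do the segments from $H(a,1)$ to $x_ia$. Projecting onto $G$ gives a homotopy from a constant map to the homeomorphism $a\mapsto x_ia$. This is impossible, because $G$ is a closed manifold of dimension $m\ge1$ and so $H_m(G;\mathbb F_2)\ne0$. ∎

## Appendix B. Proof of the Bounds for Decoders That Read Few Features

All coefficients in this section are in $\mathbb F_2$. We use Čech cohomology for compact sets.

**Proof that $D-d\ge d/(q-1)$.** The set $W_ig(X)$ is compact, and $G$ is a Euclidean neighborhood retract. So $\phi_i$ extends continuously to an open set $U_i\subset\mathbb R^q$. The open set $\Omega=\bigcap_iW_i^{-1}(U_i)$ then retracts onto $g(X)$. By Poincaré duality,
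$$H_c^{D-d}(\Omega)\cong H_d(\Omega)\ne0.$$

Let $Z_i=\mathbb R^D\setminus W_i^{-1}(U_i)$. For a set $S$ of joints, put $Z_S=\bigcap_{i\in S}Z_i$, with $Z_\emptyset=\mathbb R^D$. The Mayer–Vietoris spectral sequence for these closed sets is
$$E_1^{a,b}=\bigoplus_{|S|=a}H_c^b(Z_S)\ \Longrightarrow\ H_c^{a+b}(\Omega).$$
Hence $E_1^{a,b}\ne0$ for some $a,b\ge0$ with $a+b=D-d$.

If $|S|=a$, membership in $Z_S$ depends on at most $aq$ linear forms. So $Z_S$ is a product of a closed set with a Euclidean space of dimension at least $D-aq$. Its compactly supported cohomology vanishes below that degree. It follows that
$$D\le aq+b\le q(a+b)=q(D-d).$$
This rearranges to $D-d\ge d/(q-1)$. ∎

**Lemma 6.** *If $C\subset\mathbb R^4$ is compact and $\gamma\in H^1(C)$, then $\gamma^3=0$.*

*Proof.* This is a standard argument for non-embedding in $\mathbb R^4$. Extend $\gamma$ to a compact smooth neighborhood $Y$ of $C$. By Mayer–Vietoris in $S^4$, the boundary components of $Y$ generate $H_3(Y)$. It suffices to show that $\gamma^3$ vanishes on each such component $\Sigma$.

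The hypersurface $\Sigma$ separates $S^4$ into two regions. Thus $\gamma|_\Sigma=\gamma_1+\gamma_2$, where each summand extends over one region. Both cubes $\gamma_1^3$ and $\gamma_2^3$ vanish, because $\Sigma$ bounds each region. The remaining terms are
$$\gamma_1^2\gamma_2+\gamma_1\gamma_2^2=\mathrm{Sq}^1(\gamma_1\gamma_2).$$
This is zero because $\Sigma$ is a closed orientable 3-manifold. ∎

**Proof that $D\ge5N$ when $G=SO(3)$ and $q=5$.** Suppose that $D<5N$. Then $(W_1,\dots,W_N)$ is not onto. So there are linear forms $\mu_i$ on $\mathbb R^5$, not all zero, with $\sum_i\mu_iW_i=0$. Let $S=\{i:\mu_i\ne0\}$. The map
$$F=(\mu_iW_ig)_{i\in S}:X\to\mathbb R^S$$
has its image in a subspace of dimension $|S|-1$.

Let $\gamma$ generate $H^1(SO(3))$, and let $c_i\in H^3(X)$ be the pullback of $\gamma^3$ from joint $i$. By the Künneth formula, $\prod_{i\in S}c_i\ne0$.

For $i\in S$, each level set of $\mu_i$ in $W_ig(X)$ is a compact subset of a copy of $\mathbb R^4$. By Lemma 6, $\phi_i^*\gamma^3$ vanishes on it, and hence on a neighborhood of it in $W_ig(X)$. By compactness, $c_i$ vanishes on the preimage under $F$ of every set of sufficiently small diameter.

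Cover $F(X)$ by $|S|$ open sets $O_i$, $i\in S$, each a disjoint union of open sets of such small diameter. To obtain this cover, take the open vertex stars in the barycentric subdivision of a fine triangulation of the subspace. Group them by the dimension of the original simplex.

Then $c_i$ vanishes on $F^{-1}(O_i)$, and these sets cover $X$. The relative cup product gives $\prod_{i\in S}c_i=0$, a contradiction. ∎
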